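\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[most]{tcolorbox}
\usepackage{enumitem}
\setlist{nosep}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{tm}{Theorem}[section]
\newtheorem{lm}[tm]{Lemma}
\theoremstyle{definition}
\newtheorem{df}[tm]{Definition}
\newcommand{\G}{\mathcal G}
\newcommand{\Alg}{\mathcal A}
\newcommand{\Laws}{\mathcal P}
\newcommand{\suc}{\operatorname{suc}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\PC}{\textsc{Pure-Circuit}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{\Large\bf Random bimatrix games with i.i.d.\ payoff pairs\\ can be PPAD-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random games are one of the few known sources of bimatrix games in which a Nash equilibrium is easy to find. We ask whether independence of the cells is enough to make a game easy. Let $\G(n,\mu)$ be the $n\times n$ game whose payoff pairs are drawn independently from a fixed law $\mu$ on $\mathbb Z^2$, where the two payoffs in a pair may be dependent. Call $\mu$ hard if, for every randomized polynomial-time algorithm, the probability of finding an equilibrium of $\G(n,\mu)$ has limit inferior zero. We prove that, unless PPAD can be solved in randomized polynomial time, a Baire-generic law of finite mean bit length is hard. Such a law admits no expected polynomial-time algorithm. We also construct one explicit law that is complete on average: its games can be solved efficiently if and only if every PPAD problem can be solved efficiently on uniformly random inputs. Our constructions use heavy tails and dependence within a pair. The dependence is necessary, since no product law is hard.
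\end{abstract}

\section{Introduction}

Computing a Nash equilibrium of a two-player game is PPAD-complete \cite{DGP09,CDT09}. The games that prove this are laid out with great care. Each strategy represents a wire of a circuit, and each payoff has to sit in the right row and column. It is tempting to conclude that the difficulty comes from the layout, and disappears when every cell is filled in independently by the same random rule. This paper shows that the difficulty can survive. A game with independent and identically distributed (i.i.d.) cells can assemble an arbitrary circuit by itself, in such a way that all of its equilibria solve that circuit.

\subsection{Computing a Nash equilibrium of a random game}

The algorithmic results on random games are encouraging. B\'ar\'any, Vempala and Vetta \cite{BVV07} showed that a game with independent Gaussian or uniform payoffs has, with high probability, an equilibrium with very small supports. Collevecchio, Lugosi, Vetta and Zhang \cite{CLVZ25} obtained \emph{expected} polynomial time for win-lose games with independent Bernoulli payoffs, for almost the whole range of the parameter $p=p(n)$. They asked whether the same can be done for other distributions.

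Both papers concern special cases of a standard model \cite{RS00}. Given a law $\mu$ on pairs of numbers, let $\G(n,\mu)$ be the $n\times n$ game $(\bm A,\bm B)$ in which the pairs $(a(i,j),b(i,j))$ are independent with law $\mu$. The games above correspond to product laws. At the two extremes of dependence are random common-interest games, solved by finding the largest entry, and random zero-sum games, solved by linear programming. This raises the question that we study: is there, for every $\mu$, a polynomial-time algorithm that usually finds an equilibrium of $\G(n,\mu)$?

\subsection{Overview and results}

An algorithm is \emph{efficient} if it is randomized and runs in time polynomial in the bit length of its input. We write $\mathrm{PPAD}\subseteq\mathrm{FBPP}$ if every PPAD problem has an efficient algorithm that succeeds with probability at least $2/3$ on each input. Let $\suc_\Alg(n,\mu)$ be the probability that the algorithm $\Alg$ outputs a Nash equilibrium of $\G(n,\mu)$. A law $\mu$ on $\mathbb Z^2$ is \emph{hard} if
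\[
\liminf_{n\to\infty}\suc_\Alg(n,\mu)=0\qquad\text{for every efficient algorithm }\Alg .
\]
Here $\mu$ does not depend on $n$, and the algorithm may be chosen after $\mu$. By Markov's inequality, the games of a hard law cannot be solved in expected polynomial time.

Let $\Laws$ be the set of laws on $\mathbb Z^2$ under which $\log_2(2+|a|+|b|)$ has finite mean. For these laws the game has expected bit length $O(n^2)$. The set $\Laws$ is a complete metric space under
\[
\operatorname{dist}(\mu,\mu')=\sum_{a,b}|\mu(a,b)-\mu'(a,b)|\,\log_2(2+|a|+|b|).
\]

\begin{tcolorbox}
\begin{tm}\label{tm:generic}
If $\mathrm{PPAD}\not\subseteq\mathrm{FBPP}$, then the hard laws in $\Laws$ form a dense $G_\delta$ subset of $\Laws$.
\end{tm}
\end{tcolorbox}

The hypothesis concerns only the worst case, and it is necessary, since without it no law is hard. Under this hypothesis, every Bernoulli win-lose law can be made hard by moving an arbitrarily small amount of probability. Theorem~\ref{tm:generic} does not name a hard law. Our second result gives an explicit law and determines its complexity.

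\begin{tcolorbox}
\begin{tm}\label{tm:complete}
There is a law $\mu^*\in\Laws$, computable to total variation error $\delta$ in time $\poly(1/\delta)$, for which the following are equivalent.
\begin{enumerate}[label=\rm(\roman*)]
\item The law $\mu^*$ is not hard.
\item For every PPAD problem and every $d$, some efficient algorithm solves a uniformly random $k$-bit instance with probability at least $1-k^{-d}$ for all large $k$.
\item For every $d$, some efficient $\Alg$ has $\suc_\Alg(n,\mu^*)\ge1-n^{-d}$ for all large $n$.
\end{enumerate}
\end{tm}
\end{tcolorbox}

The law $\mu^*$ is unbounded, and its hardness is located at a sparse sequence of sizes $n$. If the law may vary with $n$, as in \cite{CLVZ25}, then bounded payoffs suffice.

\begin{tcolorbox}
\begin{tm}\label{tm:bounded}
Consider an efficient algorithm that receives the table of a finitely supported rational law $\nu$ on $[-1,1]^2$ and a sample of $\G(n,\nu)$. Suppose that, for all large $n$ and all such $\nu$, it finds an $n^{-32}$-well-supported equilibrium with probability at least $n^{-1/1200}$. Then $\mathrm{PPAD}\subseteq\mathrm{FBPP}$.
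\end{tm}
\end{tcolorbox}

The obstacle in all three theorems is that a law can prescribe which payoffs occur, but not where they occur. A payoff meant to connect two particular nodes of a circuit connects all other pairs of nodes equally often. Nor is it enough to find a hard subgame, because we have to control every equilibrium of the whole game.

Our solution is to let the equilibrium probability of a row serve as both an address and a value. Its leading digits name a node of the circuit, and its lower digits hold the value of that node. Every wire is attached to every pair of these rows, once with a positive sign and once with a negative sign. The two copies cancel unless the addresses match the ends of the wire.

Section~\ref{sec:prelim} introduces the network problem from which we reduce. Section~\ref{sec:layers} builds the game as a weighted sum of independent Bernoulli matrices, and Section~\ref{sec:eq} analyses its equilibria. Theorems~\ref{tm:generic} and~\ref{tm:bounded} are proved in Section~\ref{sec:generic}, and Theorem~\ref{tm:complete} in Section~\ref{sec:complete}. We make no attempt to optimize exponents.

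\subsection{Related work on random games and hardness}

Goldberg, Goldman and Newman \cite{GGN68} computed the probability that a game with independent continuous payoffs has a pure equilibrium. Dependence within a cell was studied by Berg and Weigt \cite{BW99}, Rinott and Scarsini \cite{RS00}, and Mimun, Quattropani and Scarsini \cite{MQS22}; see also \cite{CM26,KLZ26}. These papers concern the number of equilibria, their payoffs, and best-response dynamics. We know of no earlier hardness theorem for bimatrix games with i.i.d.\ cells.

The closest result is that of Boodaghians, Brakensiek, Hopkins and Rubinstein \cite{BBHR20}. Strengthening \cite{CDT09}, they proved that PPAD-hardness survives the addition of i.i.d.\ noise of constant size. Their games contain a worst-case matrix, so the law of a cell depends on its position. Hard samplable distributions for PPAD are known under cryptographic assumptions \cite{BPR15,CHK19,JKKZ21,BCH22} and in the random oracle model \cite{FGG26}. The games obtained from them by the standard reductions also have a prescribed layout. Statement (ii) of Theorem~\ref{tm:complete} fails if some samplable PPAD distribution stays hard when the sampler's coins are revealed. See Bitansky et al.\ \cite{BCH22} for public-coin hardness from cryptographic assumptions.

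We use several existing ideas. The source of hardness is the \PC{} problem of Deligkas, Fearnley, Hollender and Melissourgos \cite{DFHM22}. Large zero-sum payoffs are used to control equilibrium probabilities in \cite{DGP09,CDT09}, and random zero-sum payoffs are used for a similar purpose in \cite{BBHR20}. Reading the input of a universal computation from a random instance goes back to Levin \cite{Lev86} and Venkatesan and Levin \cite{VL88}. Section~\ref{sec:complete} also uses Yao's amplification argument \cite{Yao82}.

\section{Equilibria, circuits and networks}\label{sec:prelim}

In this section we fix notation and convert \PC{} into a system of approximate equations.

\subsection{Preliminaries}

A pair of mixed strategies $(x,y)$ is an \emph{$\varepsilon$-well-supported Nash equilibrium} ($\varepsilon$-WSNE) if every pure strategy played with positive probability earns within $\varepsilon$ of a best response. Nash equilibria are the case $\varepsilon=0$. If corresponding entries of two games differ by at most $\eta$, then an $\varepsilon$-WSNE of one is an $(\varepsilon+2\eta)$-WSNE of the other. We write $(1\pm\eta)X$ for a number between $(1-\eta)X$ and $(1+\eta)X$.

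A \emph{layer} is a random $n\times n$ array whose cells independently contain a fixed payoff pair with a fixed probability, and contain $(0,0)$ otherwise. A sum of independent layers has i.i.d.\ cells. We call the law of one such cell a \emph{layered law}.

The following standard observation (compare \cite{GGN68}) explains why our layers must be allowed to affect both players at once.

\begin{tcolorbox}
\begin{lm}\label{lm:product}
If $\mu$ is a product law, then $\G(n,\mu)$ has a pure equilibrium with probability at least $1/2$. Hence $\mu$ is not hard.
\end{lm}
\end{tcolorbox}
\begin{proof}
Break ties independently and uniformly at random. The best responses to the $2n$ pure strategies are then independent and uniform. The number $Y$ of pairs of mutual best responses satisfies $\mathbf EY=1$ and $\mathbf EY^2\le2$, so $\mathbf P(Y>0)\ge1/2$.
\end{proof}

\subsection{A network problem}

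A \emph{circuit} consists of nodes and gates, and may contain cycles. Some nodes are \emph{input nodes}, and are not the output of any gate. Every other node is the output of exactly one gate. An assignment of values in $\{0,1,\bot\}$ to the nodes is \emph{satisfying} if it obeys these rules.
\begin{itemize}
\item A NOR gate has one output and at least one input. Its output is $0$ if some input is $1$, and is $1$ if all inputs are $0$.
\item A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, then both outputs equal it.
\end{itemize}
\PC{} asks for a satisfying assignment of a circuit with no input nodes, in which NOR gates have two inputs. It is PPAD-complete \cite[Theorem 2.1]{DFHM22}.

\begin{tcolorbox}
\begin{df}
A \emph{network} is a digraph on $[m]$ with a bias $\theta_s\in[20]$ at each node $s$, and a set of \emph{input nodes} that have no incoming arcs. Its size is the number of nodes plus the number of arcs. A \emph{seed} $\omega$ assigns a bit to each input node. A node $t$ is \emph{present} unless it is an input node with $\omega_t=0$. An \emph{$\omega$-solution} assigns a real number $\alpha_s$ to each present node $s$, so that
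\[
\Big|\alpha_s-\max\big(\{0\}\cup\{\theta_s-2\alpha_t:\ t\to s,\ t\text{ present}\}\big)\Big|\le\frac1{20}.
\]
\end{df}
\end{tcolorbox}

\begin{tcolorbox}
\begin{lm}\label{lm:network}
From a circuit one can compute, in polynomial time, a network of linear size with the same input nodes. Every $\omega$-solution of this network gives, in polynomial time, a satisfying assignment in which the input nodes have the values $\omega$.
\end{lm}
\end{tcolorbox}
\begin{proof}
Give every node of the circuit the bias $11$. Read a node as $1$ if it is present and $\alpha\le1/20$, as $0$ if it is absent or $\alpha\ge10$, and as $\bot$ otherwise. The input nodes then read $\omega$.

For a NOR gate, draw an arc from each input to the output. If some input reads $1$, the output has $\alpha\ge11-3/20$. If all inputs read $0$, it has $\alpha\le1/20$.

For a PURIFY gate with input $u$ and outputs $v,w$, add new nodes $v',w'$ with biases $6$ and $20$, and paths $u\to v'\to v$ and $u\to w'\to w$. If $u$ is absent or $\alpha_u\ge3$, then $\alpha_{v'}\le1/20$ and $v$ reads $0$. Otherwise $\alpha_{w'}\ge13$ and $w$ reads $1$. Moreover, if $u$ reads $1$, then $\alpha_{v'}\ge5.85$ and $v$ reads $1$ too. If $u$ reads $0$, then $\alpha_{w'}\le1/20$ and $w$ reads $0$ too.
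\end{proof}

\section{A game built from Bernoulli layers}\label{sec:layers}

From now on $n$ exceeds a sufficiently large absolute constant, and $R=R(n)$ is the largest power of two with $R^{1100}\le n$. In this section and the next, the constants in $O(\cdot)$ are absolute. All our results follow from the next theorem.

\begin{tcolorbox}
\begin{tm}\label{tm:main}
Given $n$ and a network of size at most $R$, one can compute in time $\poly(n)$ a layered law $\nu$ on $\mathbb Z^2$, with at most $n$ layers, that has the following properties.
\begin{enumerate}[label=\rm(\alph*)]
\item All payoffs have absolute value at most $n^{33}$, and $\nu(0,0)\ge1-4R^{-110}$.
\item Given a seed $\omega$, one can sample in time $\poly(n)$ a game $\Gamma$ together with a polynomial-time decoder. If $\omega$ is uniform, the law of $\Gamma$ is within total variation distance $O(1/R)$ of $\G(n,\nu)$.
\item If $\omega$ is uniform, then with probability $1-O(1/R)$ the decoder maps every $n$-WSNE of $\Gamma$ to an $\omega$-solution.
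\end{enumerate}
\end{tm}
\end{tcolorbox}

We define the layers and describe their typical structure in this section. The proof is completed in Section~\ref{sec:eq}.

\subsection{The choice of layers}

It is convenient to let the row player minimize the \emph{cost} matrix $\bm C=-\bm A$. We first use rational payoffs, and round them at the end. Set
\begin{gather*}
\kappa=2R^3,\quad Q=R^4,\quad H=R^5,\quad \Delta=R^{11},\quad L=R^{14},\quad U=L/2,\quad V=R^{20},\\
T=R^{30},\quad q=R^{-110},\quad N=R^{510},\quad K=n^7,\quad \lambda=1-1/\kappa .
\end{gather*}
Choose multiples $p_0,p_1$ of $n^{-2}$ such that
\[
n(1-p_0)^n=(1\pm R^{-20})N\qquad\text{and}\qquad N(1-p_1)^n=(1\pm R^{-20})H.
\]
This is possible because a step of $n^{-2}$ changes $(1-p)^n$ by a factor $1+O(1/n)$ when $p\le1/2$. Both numbers are $O(\log n/n)$, and so are at most $R/n$. Let $\beta$ be a multiple of $R^{-2}$ with $|\beta-\ln2|\le R^{-2}$.

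Let $\sigma_s$ be the integer whose base-$4$ digits are the binary digits of $s$; this is the Moser--de Bruijn sequence. Then $\sigma_s\le s^2$, and the number $\sigma_s+2\sigma_t$ determines the ordered pair $(s,t)$. The \emph{address} of node $s$ is
\[
g_s=L+\Delta\sigma_s\in[L,\,L+R^{13}].
\]

The \emph{base game} $(\bm C,\bm B)$ is the sum of the independent layers in Table~\ref{tab:layers}. There is one gate layer for each \emph{kind} in Table~\ref{tab:gates}. Note that $\bm B$ is nonnegative, that there are at most $R^{15}$ layers, and that every gate layer has $U/w\ge1/2$ and $1\le\Theta\le4L$.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c|c}
Layer & Entry of $\bm C$ & Entry of $\bm B$ & Probability\\ \hline\hline
trap & $n^{24}$ & $n^{24}$ & $p_0$\\
anchor & $K$ & $KV$ & $p_1$\\
cap & $1$ & $4V/(5L)$ & $R/n$\\
gate with parameters $(\Theta,w,\rho)$ & $U/w$ & $K(V-\Theta)$ & $\rho/(Nn)$\\ \hline
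positive probe & $1$ & $1$ & $q$\\
negative probe & $-1$ & $\lambda$ & $q$\\
neutral probe & $0$ & $2$ & $q$\\ \hline
\end{tabular}
\caption{The layers.}\label{tab:layers}
\end{table}

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c|c}
Kind & Threshold $\Theta$ & Weight $w$ & Intensity $\rho$\\ \hline\hline
ladder $k$, for $k\in[2L]$ & $k$ & $\kappa/T$ & $T/q$\\
label $s$, for a non-input node $s$ & $L/4$ & $g_s-U$ & $R/(Hq)$\\
label $s$, for an input node $s$ & $L/4$ & $g_s-U$ & $\beta/(Hq)$\\
wire $t\to s$, for each arc & $g_s+2g_t-\theta_sQ$ & $32Q/T$ & $T/q^2$\\ \hline
\end{tabular}
\caption{The kinds of gate.}\label{tab:gates}
\end{table}

Informally, the traps eliminate all but about $N$ rows. The anchors force all but about $H$ of these to have tiny probability, and the caps bound the probabilities of the rest. A gate turns its column into a switch, which is played with weight $w$ when the probes in that column pay more than $\Theta$. Together, the ladder switches charge a row a cost equal to its own rescaled probability. A label switch gives a discount that moves this probability to an address. The wire switches then enforce the equations of the network.

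\subsection{The typical structure of the layers}

A row is \emph{clean} if it has no trap. In the terminology that follows, only clean rows are taken into account. A clean row is \emph{light} if it has an anchor, and \emph{heavy} otherwise. A \emph{heavy probe} is a probe in a heavy row. A \emph{mark} is an anchor, a cap or a gate. Marks and probes are counted with multiplicity when they share a cell.

A column is \emph{live} if it has a ladder or label gate in a light row and at least one heavy probe, or a wire gate in a light row and at least two heavy probes. The row containing that gate is the \emph{owner} of the column. A column is \emph{special} if it is live or contains a cap in a heavy row.

\begin{tcolorbox}[breakable]
\begin{lm}\label{lm:typical}
With probability $1-O(1/R)$, the following all hold.
\begin{enumerate}[label=\rm(T\arabic*),leftmargin=1.3cm]
\item There are $(1\pm R^{-16})N$ clean rows and $(1\pm2R^{-2})H$ heavy rows.
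\item Each column has at most one mark. Each clean row has between $1$ and $2R$ caps, at most $2R$ anchors and at most one gate. Heavy rows have no gates. There are $(1\pm R^{-15})\rho$ gates of each kind.
\item Each live ladder or label column has exactly one heavy probe, and each live wire column has exactly two. A column containing a cap of a heavy row or an anchor of an owner has none.
\item No owner has a probe in a special column.
\item Fix any sign, positive or negative, and any heavy rows $i,i'$, possibly equal. For each ladder kind, $(1\pm R^{-14})T$ columns of that kind have a probe of this sign in row $i$. For each wire kind, $(1\pm R^{-14})T$ columns of that kind have a probe of this sign in row $i$ and a neutral probe in row $i'$.
\item No heavy row has probes in two label columns. For each non-input node $s$, some column with label $s$ has a negative heavy probe.
\end{enumerate}
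\end{lm}
\end{tcolorbox}
\begin{proof}
The two counts in (T1) are binomial, with means $(1\pm R^{-20})N$ and $(1\pm3R^{-20})H$. By Chebyshev's inequality, (T1) fails with probability $O(R^4/H)=O(1/R)$.

Condition on the traps, with the number of clean rows as in (T1). The intensities sum to at most $2R^{251}$, and the expected number of marks in a cell is at most $3R/n$. Thus some column has two marks with probability at most $n(6NR/n)^2=O(R^{-78})$. Some clean row has two gates with probability at most $2N(2R^{251}/N)^2=O(R^{-8})$. Given also the anchors, with at most $2H$ heavy rows, some heavy row has a gate with probability at most $4HR^{251}/N$. The other statements of (T2) follow from Chernoff's bound and a union bound, since $np_1\le R$ and every intensity is at least $R^{104}$.

Now condition on all traps and marks, subject to (T1) and (T2). Only the probes remain random. A given column has at least $k$ heavy probes with probability at most $(6Hq)^k$. The expected number of live columns is therefore
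\[
O(LTH+R^2+RTH^2)=O(R^{49}).
\]
By Markov's inequality, with probability $1-O(1/R)$ there are at most $R^{50}$ special columns, and hence at most $R^{50}$ owners. In the same way, the expected number of gate columns with more heavy probes than (T3) allows is $O(R^{49}Hq)$.

The owners and the special columns are determined by the heavy probes in gate columns. Condition on these probes too. There are $O(R^{51})$ columns containing a cap of a heavy row or an anchor of an owner, and none is a gate column. One of them has a heavy probe with probability $O(R^{51}Hq)$. This proves (T3). Probes in light rows have not been exposed, so (T4) fails with probability at most $3qR^{100}$.

For the last two statements, condition only on the traps and marks again. Each count in (T5) is binomial with mean $(1\pm R^{-15})T$. It leaves the stated range with probability $\exp(-\Omega(R^2))$, and there are $\poly(R)$ counts. There are at most $2R^2/(Hq)$ label columns, so some heavy row has probes in two of them with probability at most $2H(6R^2/H)^2=O(1/R)$. The second statement of (T6) fails for a given node with probability at most $\exp(-R/2)$.
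\end{proof}

We call the layers \emph{typical} if (T1)--(T6) hold. The layers also determine a seed $\omega^*$. For an input node $t$, set $\omega^*_t=1$ if some column has a gate with label $t$ in a light row and a negative heavy probe, and set $\omega^*_t=0$ otherwise.

\begin{tcolorbox}
\begin{lm}\label{lm:seed}
There is a $\poly(n)$-time sampler that takes a seed $\omega$ and outputs layers. If $\omega$ is uniform, the joint law of $\omega$ and the output is within total variation distance $O(1/R)$ of the joint law of $\omega^*$ and the true layers.
\end{lm}
\end{tcolorbox}
\begin{proof}
First draw all layers except the labels of input nodes. Let $N'$ be the number of light rows, and let $X$ be the number of columns with a negative heavy probe. By (T1) and Chernoff's bound, with probability $1-O(1/R)$ we have $N'X=(1+O(R^{-2}))NnHq$. Given such an outcome, the bits $\omega^*_t$ are independent, since each depends on its own layer. Each is zero with probability
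\[
\Big(1-\frac{\beta}{HqNn}\Big)^{N'X}=\frac12+O(R^{-2}).
\]
There are at most $R$ bits, so their conditional law is within $O(1/R)$ of uniform. The sampler draws the layer of each input node $t$ repeatedly until $\omega^*_t=\omega_t$, keeping the last draw if $R$ attempts fail. This cutoff, and the simulation of rational probabilities by fair coins, add an error $\exp(-\Omega(R))$.
\end{proof}

\section{The equilibria of a typical game}\label{sec:eq}

Until the end of Section~\ref{sec:heavy} we fix typical layers. The argument is deterministic, and applies to every approximate equilibrium.

\subsection{Removing the trapped rows}

The \emph{clean game} is the base game restricted to the clean rows, with all $n$ columns retained. Let $\varepsilon=n^{-6}$.

\begin{tcolorbox}
\begin{lm}\label{lm:trap}
Let $(x,y)$ be a $2n^{-7}$-WSNE of the base game, and let $x'$ be $x$ conditioned on the clean rows. Then $x'$ is well defined, and $(x',y')$ is an $\varepsilon$-WSNE of the clean game for some $y'$.
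\end{lm}
\end{tcolorbox}
\begin{proof}
The layers other than the traps contribute at most $M=n^8$ in absolute value to any entry. Call a column \emph{exposed} if it has a trap in a row $i$ with $x_i>0$. A clean row has cost at most $M$, so every row in the support of $x$ has cost at most $2M$. An exposed column $j$ therefore satisfies $n^{24}y_j-M\le2M$. Thus the exposed columns have total probability at most $\eta=3n^{-15}$.

It follows that some unexposed column is played. It pays at most $M$, so every column pays at most $2M$. As $\bm B\ge0$, each row with a trap has $x_i\le2M/n^{24}$. These rows also have total probability at most $\eta$.

Let $y'$ be $y$ conditioned on the unexposed columns. Then $\|x-x'\|_1$ and $\|y-y'\|_1$ are at most $2\eta$. In passing to $(x',y')$, the cost of a clean row and the payoff of an unexposed column change by at most $2\eta M$. The payoff of any other column rises by at most $2\eta M$, because its trap terms were nonnegative. The new error is at most $2n^{-7}+4\eta M=14n^{-7}\le\varepsilon$.
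\end{proof}

\subsection{Live columns are switches}

Fix an $\varepsilon$-WSNE $(x,y)$ of the clean game, whose matrices we again denote by $\bm C$ and $\bm B$. A row or column is \emph{used} if it has positive probability. Let
\[
v=\max_j(\bm B^\intercal x)_j\qquad\text{and}\qquad u=\min_i(\bm Cy)_i .
\]
Some row has probability at least $1/n$, and that row has a cap. Hence $v\ge1/n$. Put $z=Vx/v$. Then
\begin{equation}\label{eq:col}
(\bm B^\intercal z)_j\le V\ \text{ for all }j,\qquad(\bm B^\intercal z)_j\ge V-1/n\ \text{ for used }j.
\end{equation}
Applying the first inequality to columns with caps and anchors gives
\begin{equation}\label{eq:apriori}
z_i\le5L/4\ \text{ for heavy }i,\qquad z_r\le1/K\ \text{ for light }r.
\end{equation}
The \emph{stimulus} $\varphi_j$ of column $j$ is the contribution of its heavy probes to $(\bm B^\intercal z)_j$. By \eqref{eq:apriori}, $\varphi_j\le10HL\le V/2$. The probes and caps in light rows contribute at most $(4n+V)/K\le1/n$ to any column.

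\begin{tcolorbox}
\begin{lm}\label{lm:used}
Every used column is special or contains an anchor, and the row containing its mark is used. A gate column with $\varphi_j\le\Theta-1$ is not used. The anchor columns have total probability at most $4\varepsilon$, and $u\ge1/(4n^2)$.
\end{lm}
\end{tcolorbox}
\begin{proof}
A column pays at most $V/2+1/n$ against $z$ if it has no mark, if its mark is a cap in a light row, or if its mark is in an unused row. By \eqref{eq:col}, such a column is not used. A gate column pays at most $V-\Theta+\varphi_j+1/n$, so it is not used if $\varphi_j\le\Theta-1$. This covers all gate columns that are not live. Indeed, their stimulus is zero for ladders and labels, and at most $5L/2$ for wires, whose thresholds are at least $3L-20Q$. The first two sentences follow.

A heavy row has entries at most $2$ in $\bm C$, so $u\le2$. All marks have positive cost, and the probes in a cell have total cost in $[-1,1]$. If $j$ is a used anchor column, the row of its anchor therefore gives $Ky_j-1\le u+\varepsilon\le3$. So the anchor columns have total probability at most $4n/K=4\varepsilon$.

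Let $\bar u=\max(u,0)+5\varepsilon$. If $j$ is live and used, then by (T4) its owner has cost at least $y_j/2-4\varepsilon$. Hence $y_j\le2\bar u$. If $j$ is used and has a cap in a heavy row, then by (T3) that row has cost at least $y_j-2n\bar u-4\varepsilon$. Hence $y_j\le(2n+1)\bar u$. Summing over all columns gives $1\le3n^2\bar u$, and the bound on $u$ follows.
\end{proof}

Put $\hat y=Uy/u$. By Lemma~\ref{lm:used}, the anchor columns have total $\hat y$-weight at most $1/n$, and
\begin{equation}\label{eq:row}
(\bm C\hat y)_i\ge U\ \text{ for all }i,\qquad(\bm C\hat y)_i\le U+1/n\ \text{ for used }i.
\end{equation}

\begin{tcolorbox}
\begin{lm}\label{lm:switch}
A live column $j$ with threshold $\Theta$ and weight $w$ satisfies $0\le\hat y_j\le(1+1/n)w$. Moreover,
\[
\hat y_j=0\ \text{ if }\varphi_j\le\Theta-1,\qquad \hat y_j=(1\pm1/n)w\ \text{ if }\varphi_j\ge\Theta+1.
\]
\end{lm}
\end{tcolorbox}
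\begin{proof}
Let $r$ be the owner, and let $S$ be the total $\hat y$-weight of the columns containing its anchors. Row $r$ has no other gate, and the columns containing its caps are not used. By (T4), the only used columns in which it has probes are anchor columns. Therefore
\begin{equation}\label{eq:owner}
\big|(\bm C\hat y)_r-(U/w)\hat y_j-KS\big|\le1/n.
\end{equation}
If $j$ is used, then so is $r$, and \eqref{eq:row} gives the upper bound on $\hat y_j$. The case $\varphi_j\le\Theta-1$ is in Lemma~\ref{lm:used}.

Suppose that $\varphi_j\ge\Theta+1$. By \eqref{eq:col}, $K(V-\Theta)z_r\le V-\Theta-1$, so $Kz_r\le1-1/V$. By (T3), each column containing an anchor of $r$ pays at most $V-1+1/n$ and is not used. Thus $S=0$, and the lower bound follows from \eqref{eq:row} and \eqref{eq:owner}.
\end{proof}

\subsection{The heavy rows solve the network}\label{sec:heavy}

A heavy row has \emph{type $s$} if it has a negative probe in a column with label $s$. It is \emph{idle} if it has no type. By (T6), a row has at most one type, and the types that occur are exactly the nodes present under the seed $\omega^*$. For a row $i$ of type $s$, define its \emph{value} to be
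\[
\xi_i=(g_s-z_i)/Q .
\]

\begin{tcolorbox}
\begin{lm}\label{lm:decode}
For each present node $s$, let $\alpha_s$ be the least value of a row of type $s$. Then $\alpha$ is an $\omega^*$-solution.
\end{lm}
\end{tcolorbox}
\begin{proof}
\textbf{Step 1: the cost of a heavy row.} Fix a heavy row $i$. We list the contributions to $(\bm C\hat y)_i$. The anchor columns contribute $O(1/n)$.

A ladder column with a positive probe in row $i$ has stimulus $z_i$. The thresholds run over $[2L]$, and $z_i\le5L/4$. By (T5) and Lemma~\ref{lm:switch}, these columns contribute
\[
\kappa\,(z_i+O(1))\,(1+O(R^{-14}))=\kappa z_i+O(R^3).
\]
Those with a negative probe in row $i$ have stimulus $\lambda z_i$, and contribute $-\kappa\lambda z_i+O(R^3)$. The ladders thus contribute $z_i+O(R^3)$ in total.

A live wire column with no neutral heavy probe has stimulus at most $5L/2$, and is not used. One with two neutral heavy probes costs the heavy rows nothing. For a wire kind $e$ and a heavy row $i'$, let $F^+_e(i,i')$ be the total $\hat y$-weight of the columns of kind $e$ with a positive probe in row $i$ and a neutral probe in row $i'$. Define $F^-_e(i,i')$ in the same way with a negative probe. The corresponding stimuli are
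\begin{equation}\label{eq:stimuli}
z_i+2z_{i'}\qquad\text{and}\qquad\lambda z_i+2z_{i'}.
\end{equation}
By (T5) and Lemma~\ref{lm:switch}, each $F_e^\pm(i,i')$ lies in $[0,33Q]$. It is zero if its stimulus is at most $\Theta_e-1$, and is $32Q+O(R^{-10})$ if its stimulus is at least $\Theta_e+1$. The wires contribute
\[
W_i=\sum_{e,i'}\big(F^+_e(i,i')-F^-_e(i,i')\big),\qquad\text{where }|W_i|\le R\cdot2H\cdot33Q=O(R^{10}).
\]

Let $\Lambda_i$ be the contribution of the labels, and let $P_i\ge0$ be that of the caps. By (T3) and \eqref{eq:col}, $P_i=0$ if $z_i\le1.2L$. Altogether,
\begin{equation}\label{eq:cost}
(\bm C\hat y)_i=z_i+\Lambda_i+W_i+P_i+O(R^3).
\end{equation}

\textbf{Step 2: rows move to their addresses.} If $i$ is idle, then $\Lambda_i\ge0$. Either $z_i=0$, or \eqref{eq:row} and \eqref{eq:cost} give $z_i\le U+O(R^{10})$. In both cases $z_i\le0.6L$.

If $i$ has type $s$, then $-(1+1/n)(g_s-U)\le\Lambda_i\le0$. The same reasoning gives $z_i\le g_s+O(R^{10})<1.2L$, so $P_i=0$. The lower bound in \eqref{eq:row} now gives $z_i\ge U-O(R^{10})$. Hence $i$ is used, and its label column has stimulus $\lambda z_i\ge L/4+1$. By Lemma~\ref{lm:switch}, $\Lambda_i=-(g_s-U)+O(1)$. Substituting into \eqref{eq:cost} yields
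\begin{equation}\label{eq:address}
g_s-z_i=W_i+O(R^3),\qquad\text{and in particular}\qquad z_i=g_s+O(R^{10}).
\end{equation}

\textbf{Step 3: misplaced wires cancel.} Let $i$ have type $s$. Consider the term of $W_i$ given by a wire $e=(t'\to s')$ and a heavy row $i'$. If $i'$ is idle, both stimuli in \eqref{eq:stimuli} are at most $2.45L$, and the term vanishes. If $i'$ has type $t$, let
\[
D=(\sigma_s+2\sigma_t)-(\sigma_{s'}+2\sigma_{t'})\in\mathbb Z .
\]
By \eqref{eq:address}, $(1-\lambda)z_i=\Delta/2+O(R^{10})$. The two stimuli therefore exceed $\Theta_e$ by
\[
\Delta D+O(R^{10})\qquad\text{and}\qquad\Delta(D-1/2)+O(R^{10}),
\]
respectively. Recall that $\Delta=R^{11}$. If $D\le-1$, both weights are zero. If $D\ge1$, they differ by $O(R^{-10})$. There are at most $2HR$ terms, so those with $D\ne0$ sum to $O(1)$.

We have $D=0$ exactly when $(s',t')=(s,t)$. In that case $F^-_e(i,i')=0$, and the first stimulus exceeds $\Theta_e$ by exactly $Q(\theta_s-\xi_i-2\xi_{i'})$. Let $I_s$ be the set of rows whose type has an arc to $s$. Dividing \eqref{eq:address} by $Q$ gives
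\begin{equation}\label{eq:value}
\xi_i=\sum_{i'\in I_s}f(i,i')+O(1/R),
\end{equation}
where $f(i,i')\ge0$, and
\[
f(i,i')=0\ \text{ if }\xi_i\ge\theta_s-2\xi_{i'}+1/Q,\qquad f(i,i')\ge31\ \text{ if }\xi_i\le\theta_s-2\xi_{i'}-1/Q.
\]

\textbf{Step 4: the equations hold.} Let
\[
M_s=\max\big(\{0\}\cup\{\theta_s-2\xi_{i'}:i'\in I_s\}\big)=\max\big(\{0\}\cup\{\theta_s-2\alpha_t:t\to s,\ t\text{ present}\}\big).
\]
By \eqref{eq:value}, every value is at least $-O(1/R)$, so $M_s\le21$. Let $i$ have type $s$. If $\xi_i\ge M_s+1/Q$, then the sum in \eqref{eq:value} vanishes, and $\xi_i=O(1/R)$. Thus $\xi_i\le M_s+O(1/R)$ in every case. If $M_s>0$ and $\xi_i\le M_s-1/Q$, then some term of the sum is at least $31$. This forces $\xi_i\ge30$, a contradiction. If $M_s=0$, we already know that $\xi_i\ge M_s-O(1/R)$. Hence $|\xi_i-M_s|=O(1/R)$ for every row of type $s$, and so $|\alpha_s-M_s|\le1/20$.
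\end{proof}

\subsection{Completing the reduction}

\begin{proof}[Proof of Theorem~\ref{tm:main}]
Multiply the two entries of each layer by $n^8$, round them to the nearest integers, and return to payoffs by setting $\bm A=-\bm C$. Let $\nu$ be the resulting layered law. Its payoffs are at most $n^{33}$ in absolute value, and the probabilities of its layers sum to at most $4q$. This proves (a).

Sample the layers by Lemma~\ref{lm:seed}, and let $\Gamma$ be the corresponding integer game. This proves (b). By Lemmas~\ref{lm:typical} and~\ref{lm:seed}, with probability $1-O(1/R)$ the layers are typical and $\omega^*=\omega$. Rounding changes an entry by at most $n/2$, so an $n$-WSNE of $\Gamma$ is a $2n^{-7}$-WSNE of the base game. The decoder, which is given the layers, conditions the row strategy on the clean rows and computes $z$, $\xi$ and $\alpha$. By Lemmas~\ref{lm:trap} and~\ref{lm:decode}, the result is an $\omega$-solution.
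\end{proof}

We record two further properties of $\nu$. Its full table can be computed in time $\poly(n)$ by convolving the layers one at a time, since all partial sums lie in a grid of size $\poly(n)$. If $n$ is a power of two, all its probabilities are dyadic.

\section{Hard laws via sprinkling}\label{sec:generic}

In this section the networks have no input nodes, so the seed is empty. We begin with laws that depend on $n$.

\begin{proof}[Proof of Theorem~\ref{tm:bounded}]
Convert a \PC{} instance to a network by Lemma~\ref{lm:network}. Choose a large $n$, polynomial in the size of the instance, for which Theorem~\ref{tm:main} applies. Divide all payoffs by $n^{33}$ and run the given algorithm. An $n^{-32}$-WSNE of the scaled game is an $n$-WSNE of $\Gamma$. We therefore obtain a satisfying assignment with probability at least $n^{-1/1200}-O(n^{-1/1100})$. Assignments can be checked, so polynomially many repetitions solve \PC.
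\end{proof}

To obtain a fixed law, we sprinkle our layers over a game drawn from any given finitely supported law. The layers are so rare that the law hardly changes, and so large that the original payoffs fall within the permitted error.

\begin{proof}[Proof of Theorem~\ref{tm:generic}]
For an efficient algorithm $\Alg$ and an integer $k\ge1$, let
\[
\mathcal O_{\Alg,k}=\{\mu\in\Laws:\ \suc_\Alg(n,\mu)<1/k\text{ for some }n\ge k\}.
\]
The hard laws in $\Laws$ form the intersection of these countably many sets. Each set is open, because $|\suc_\Alg(n,\mu)-\suc_\Alg(n,\mu')|\le n^2\operatorname{dist}(\mu,\mu')$. By Baire's theorem, it suffices to prove that each is dense.

Suppose that some open ball misses $\mathcal O_{\Alg,k}$. The ball contains a finitely supported law $\mu_0$ with dyadic probabilities. Given a \PC{} instance, form its network. Apply Theorem~\ref{tm:main} with $n$ polynomial in the size of the instance, and larger than a constant that depends on the ball, $\mu_0$ and $k$. By part (a), the convolution $\mu_0*\nu$ satisfies
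\[
\operatorname{dist}(\mu_0*\nu,\mu_0)=O(R^{-110}\log n).
\]
So it lies in the ball, and $\suc_\Alg(n,\mu_0*\nu)\ge1/k$.

Sample $\Gamma$ as in the theorem, add an independent sample $\Gamma_0$ of $\G(n,\mu_0)$, and run $\Alg$ on the sum. The entries of $\Gamma_0$ have absolute value at most $n/2$, so every equilibrium of $\Gamma+\Gamma_0$ is an $n$-WSNE of $\Gamma$. We obtain a satisfying assignment with probability at least $1/k-O(1/R)\ge1/(2k)$. Repetition gives $\mathrm{PPAD}\subseteq\mathrm{FBPP}$, contrary to the hypothesis.
\end{proof}

\section{An explicit complete law}\label{sec:complete}

So far the instance to be solved has been written into the law. We now write a universal circuit into the law, and let the randomness of the game supply the instance through the seed.

\subsection{A universal circuit}

Fix a standard enumeration of Turing machines. For $\ell\ge3$, let $J_{e,\ell}(\omega)$ be the \PC{} instance that machine $e$ prints within $\ell$ steps on input $\omega$. If it does not print a valid instance with at most $\ell$ nodes, let $J_{e,\ell}(\omega)$ be a fixed instance with three nodes.

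\begin{tcolorbox}
\begin{lm}\label{lm:block}
For $e,k\in[\ell]$, one can construct in time $\poly(\ell)$ a circuit with $k$ input nodes such that every satisfying assignment with input values $\omega\in\{0,1\}^k$ contains, at designated nodes, a solution of $J_{e,\ell}(\omega)$.
\end{lm}
\end{tcolorbox}
\begin{proof}
An acyclic circuit of NOR gates computes correctly when its inputs are bits. Write $\neg$ for a NOR gate with one input. Given nodes $a_1,\dots,a_h$ and control bits $b_1,\dots,b_h$, exactly one of which is $1$, a \emph{selector} computes
\[
\neg\,\mathrm{NOR}\big(\mathrm{NOR}(\neg b_1,\neg a_1),\dots,\mathrm{NOR}(\neg b_h,\neg a_h)\big).
\]
If the selected node carries a bit, the output is that bit, whatever the other nodes carry.

Take $\ell$ designated nodes, $\ell$ spare NOR gates with two inputs, and $\ell$ spare PURIFY gates. Feed each input of a spare gate from a selector on the designated nodes. Make each designated node the output of a selector on the outputs of the spare gates. An acyclic circuit of size $\poly(\ell)$ computes $J_{e,\ell}(\omega)$ and sets the control bits to reproduce its wiring, making arbitrary choices for the parts that are not needed. Selectors transmit bits faithfully, so the designated nodes obey every gate rule of the instance.
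\end{proof}

Take $\ell$ disjoint copies of this circuit for each $(e,k)\in[\ell]^2$, and call each copy a \emph{block}. Let $\mathcal N_\ell$ be the network of their union. Its size is at most $\ell^{c_0}$ for an absolute integer constant $c_0$.

For $j\ge j_0$, where $j_0$ is a large absolute constant, set
\[
R_j=2^{40^j},\qquad n_j=R_j^{1100},\qquad \ell_j=\lfloor R_j^{1/c_0}\rfloor ,
\]
so that $n_{j+1}=n_j^{40}$. Let $\nu_j$ be the law given by Theorem~\ref{tm:main} for $n_j$ and $\mathcal N_{\ell_j}$. We define $\mu^*$ to be the law of
\begin{equation}\label{eq:mustar}
\sum_{j\ge j_0}X_j,\qquad\text{where the }X_j\sim\nu_j\text{ are independent}.
\end{equation}
The probability that some term of index at least $j$ is nonzero is at most $8n_j^{-1/10}$. Hence the sum almost surely has finitely many nonzero terms. Also $\mu^*\in\Laws$, because $\sum_jn_j^{-1/10}\log n_j<\infty$. Keeping only the terms with $n_j\le(8/\delta)^{10}$ gives a dyadic law within total variation distance $\delta$ of $\mu^*$. Its table is computable in time $\poly(1/\delta)$.

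\subsection{Completeness}

\begin{proof}[Proof of Theorem~\ref{tm:complete}]
Clearly (iii) implies (i). We may take $d$ to be a positive integer.

\textbf{(i) implies (ii).} Suppose that $\suc_\Alg(n,\mu^*)\ge2\gamma>0$ for all large $n$. Given inputs for all blocks of $\mathcal N_{\ell_j}$, consider the following procedure. Sample the $n_j\times n_j$ game $\Gamma$ of Theorem~\ref{tm:main}, using these inputs as the seed. Add to each cell independent copies of the terms of \eqref{eq:mustar} with index below $j$. Run $\Alg$ and decode its answer.

The added payoffs have absolute value at most $2n_{j-1}^{33}\le n_j/2$, so an equilibrium of the resulting game is an $n_j$-WSNE of $\Gamma$. In $\G(n_j,\mu^*)$, the terms with index above $j$ vanish in all cells with probability at least $1-8n_j^{-2}$. Thus, for uniform inputs, the game given to $\Alg$ is within total variation distance $O(1/R_j)$ of $\G(n_j,\mu^*)$. For large $j$, the procedure solves the instances of all blocks simultaneously with probability at least $\gamma$.

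Now fix a PPAD problem. Let machine $e$ compute its reduction to \PC, in time at most $k^c$ on inputs of length $k\ge2$. Given a large $k$, take the least $j$ with $\ell=\ell_j\ge\max(e,k^c,k^{d+1})$. Then $n_j=\poly(k)$.

For $\omega\in\{0,1\}^k$ and $h\in[\ell]$, let $\pi_h(\omega)$ be the probability that the procedure solves all blocks when the $h$th block for $(e,k)$ receives $\omega$ and all other inputs are uniform. Call $\omega$ \emph{bad} if $\pi_h(\omega)<\gamma/(2\ell)$ for every $h$. Let $\zeta$ be the fraction of bad strings. Splitting according to whether one of these $\ell$ blocks receives a bad string, we get
\[
\gamma\le\ell\cdot\frac{\gamma}{2\ell}+(1-\zeta)^\ell,\qquad\text{and hence}\qquad\zeta\le\frac{\ln(2/\gamma)}{\ell}.
\]
Given an instance $\omega$, place it in each of the $\ell$ blocks in turn, and run the procedure $\ell^2$ times for each placement with fresh randomness. Check the answers, and convert any solution of $J_{e,\ell}(\omega)$ into a solution of $\omega$. For uniform $\omega$, the failure probability is at most $\zeta+\exp(-\gamma\ell/2)$. This is below $k^{-d}$ for large $k$.

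\textbf{(ii) implies (iii).} Let $\mu_n$ be the dyadic approximation to $\mu^*$ with $\delta=n^{-d-3}$. For some integer constant $c$ and all large $n$, its probabilities are multiples of $2^{-n^c}$. Divide the strings of length $n^c$ into consecutive intervals, one for each payoff pair, with sizes proportional to these probabilities. A string of length $k=n^{c+2}$ then describes a game, and a uniform string describes $\G(n,\mu_n)$. Finding an equilibrium of the game described is a PPAD problem \cite{CDT09}, if we declare strings of all other lengths to be trivial instances.

Given a sample of $\G(n,\mu_n)$, choose for each cell a uniform string from its interval. This can be done efficiently with exponentially small error, and produces a uniform $k$-bit string that describes the given game. By (ii) with exponent $d+1$, we find an equilibrium with failure probability $O(n^{-d-1})$. Apply the same algorithm to $\G(n,\mu^*)$, giving up if some cell lies outside the support of $\mu_n$. The failure probability increases by at most $n^2\delta=n^{-d-1}$, which proves (iii).
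\end{proof}

\section{Conclusion}

Unless $\mathrm{PPAD}\subseteq\mathrm{FBPP}$, drawing the cells of a game independently from one law does not guarantee that an equilibrium can be found efficiently. Algorithms such as those of \cite{BVV07,CLVZ25} must rely on further properties of the law.

We leave two questions. First, does some product law rule out expected polynomial time? Our results do not settle this case of the question in \cite{CLVZ25}. By Lemma~\ref{lm:product}, such a law could not be hard in our sense. Second, is some fixed law with bounded support hard? A natural candidate is the uniform law on $\{(1,0),(0,1),(0,0)\}$, which gives random win-lose games in which the two players never win together.

\end{document}
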